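# Generalizing Risks and Survival Curves under Multi-State Mechanisms: A Complete Graphical Criterion and Six Stable Effect Measures

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when trial results can be carried to a population in which only the untreated outcome is observed, for outcomes generated by a hidden, finite multi-state Markov process. States may be revisited. Populations differ at one set of states, treatment acts at a disjoint set, and the transition probabilities are otherwise unknown and unconstrained. We give: (i) a complete, polynomial-time graphical criterion for transport. When it holds, one formula recovers the target risk from any three trials with distinct risks in each arm; when it fails, no number of trials suffices, for almost all parameter values. We also give: (ii) a classification of the nontrivial diagrams for which one trial suffices, showing that exactly six effect measures can be stable, the odds ratio among them; and (iii) an extension to semi-Markov processes with arbitrary, possibly infinite, waiting times, in which the same criterion decides whether an entire survival curve can be transported.

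## 1 Introduction

A trial reports what a treatment did in one population. To predict what it will do in another, we need to know something about how the two differ. Selection diagrams give a complete answer when that knowledge is a non-parametric causal graph (Bareinboim and Pearl, 2013). If unmeasured differences act directly on the outcome, however, the answer is negative. Building on Huitfeldt et al. (2018), Cinelli and Pearl (2021) showed that knowledge of the outcome's mechanism can overcome this obstacle. Some mechanisms keep the probabilities of causation invariant. The treated risk is then a linear function of the baseline risk, and two trials determine the line. They left the automation of such analyses as an open problem.

An older question lies behind theirs: which effect measure, if any, should be expected to stay constant across populations (Sheps, 1958; Colnet et al., 2023)? Mechanistic arguments support the risk ratio and the survival ratio. The odds ratio has advocates (Doi et al., 2022), but it is also the subject of an impossibility theorem (Huitfeldt et al., 2022).

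In this paper we answer both questions for mechanisms described by *multi-state models*, a standard representation of the course of a disease (Andersen and Keiding, 2002). The analyst draws the possible transitions among finitely many unobserved states. She marks the states at which populations may differ, and a disjoint set of states at which treatment acts. The process is Markov, and its transition probabilities are unconstrained. For this class we prove the following.

1. **A complete criterion (Theorem 1).** A condition on disjoint paths decides transportability. If it holds, treatment preserves the *cross-ratio* of the risks of any four populations, so three trials with distinct risks in each arm identify the target effect. Three can be necessary. If it fails, the target effect is almost never identified, however many trials are available.
2. **Six effect measures (Theorem 2).** Apart from trivial diagrams, one trial suffices exactly when one of six measures is stable. Four are the risk difference, risk ratio, survival ratio and odds ratio. The other two are differences of odds. The diagram tells us which one applies.
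3. **Survival curves (Theorem 3).** Suppose every state has an arbitrary, possibly infinite, waiting time. The criterion remains necessary and sufficient, and three trials with distinct curves in each arm transport the whole survival curve.

For comparison, Wu and Mao (2025) extend the invariance of probabilities of causation to outcomes with $k$ categories, using at least $k$ trials. Their assumptions differ from ours, and also identify the joint law of the potential outcomes. Methods for transporting survival curves, such as that of Martin et al. (2026), adjust for measured covariates.

Several of our tools are classical. A network response is a linear-fractional function of any *single* element (Bode, 1945), a fact used to calibrate electrical instruments against three standards. Related identities for perturbed Markov networks, including Laplace-domain versions, appear in Harunari et al. (2024) and Bebon and Speck (2026). The link between vanishing minors and disjoint paths goes back to Lindström (1973) and Fomin (2001). Our criterion is also akin to the matrix "cuts" of Loewy (1986) and Chatterjee et al. (2024). To our knowledge, the complete criterion for arbitrarily many differences, the classification of effect measures, and the completeness result for survival curves are new.

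## 2 Motivating example

### Repeated infections

Consider a stylized trial of vitamin A supplementation. A child who is well (state $u$) contracts an infection (state $x$) with probability $h$, and otherwise outgrows the period of risk (outcome 0). An infection is fatal (outcome 1) with probability $g$. Otherwise the child returns to $u$, and may be infected again:

$$0\;\longleftarrow\; u\;\rightleftarrows\; x\;\longrightarrow\; 1 .$$

Regions differ in $h$, which is not measured. In every region, the supplement lowers $g$ from $0.3$ to $0.1$. Suppose three trials report the following mortality.

| | Region 1 | Region 2 | Region 3 | Target |
|---|---|---|---|---|
| Control | 25% | 50% | 75% | 90% |
| Treated | 10% | 25% | 50% | ? |

The risk of death is $R=hg/(1-h+hg)$, so that

$$\frac{R}{1-R}=g\times\frac{h}{1-h}.$$

As in any race between two competing events (Luce, 1959), the odds factorize. The odds ratio is $1/3$ everywhere, and the missing entry is 75%.

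### Why the existing arguments miss this case

Applied to the first two regions, the formula of Cinelli and Pearl (2021, Theorem 3) predicts 49%. Their assumption $Y_1\perp\!\!\!\perp S\mid Y_0$, where $S$ indicates the population, would place all regions on a line, so it must fail here. The impossibility theorem for the odds ratio does not apply either. It requires the measure to be unchanged when two populations are pooled, and a mixture of two regions with different $h$ is not a population of this model.

We obtained 75% by solving a very small model. A realistic one would have several diseases, stages of severity, relapses and routes to care. We now show how to reach the corresponding conclusion from the diagram alone.

## 3 Building the multi-state model

### States, populations and arms

A *multi-state selection diagram* is a finite directed graph, in which cycles and self-loops are allowed. Its vertices are a set $V$ of *states* and two *ends*, 0 and 1, which have no outgoing arrows. Every state is reachable from a start state $o$ and has a path to an end. We write $N(a)$ for the successors of $a$. Two disjoint sets of states are marked: the *selected* states $\mathcal S$ and the *treated* states $\mathcal X$.

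Each state $a$ has a *row*, which is a probability distribution on $N(a)$. An individual starts at $o$ and moves as a Markov chain until absorbed. The end reached is the outcome $Y$, and nothing else is observed.

Let $h$, $g$ and $b$ collect the rows of the selected, treated and remaining states, and let $R(h,g,b)$ be the probability of ending at 1. A *population* is a value of $h$. A *mechanism* is a triple $(g_0,g_1,b)$, shared by all populations. The baseline and treated risks are

$$p=P(Y_0=1)=R(h,g_0,b),\qquad q=P(Y_1=1)=R(h,g_1,b).$$

Trial $i$ reveals $(p_i,q_i)$, the target reveals $p_*$, and we seek $q_*$. All rows are unknown and vary freely. Unless stated otherwise, every arrow has positive probability.

The Russian Roulette example of Cinelli and Pearl has two states. A selected state leads either to death from ill health or to a treated state, at which the gun may fire. In the control arm it fires with probability zero. Our transport identities extend to such boundary cases by continuity, as long as absorption remains certain from every state.

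### A complete criterion

Let $\nu(A,B)$ be the largest number of vertex-disjoint directed paths from $A$ to $B$. Paths may have length zero, and disjointness includes their endpoints.

Call a state $a$ *active* if $\nu(N(a),\{0,1\})=2$. These are exactly the states whose rows can affect the risk. Given active states $a,a'$, possibly equal, we say that another active state $c$ *splits* $\{a,a'\}$ if

$$\nu\big(\{o\}\cup N(c),\,\{a,a'\}\big)=2\qquad\text{or}\qquad \nu\big(N(a)\cup N(a'),\,\{c,0,1\}\big)=3 .$$

Informally, in the first case $c$ can change how often $a$ is visited relative to $a'$. In the second, it can change the relative consequences of the transitions made at $a$ and $a'$.

**DEFINITION 1.** *A diagram is* separable *if the following holds for all active $u,u'\in\mathcal S$ and all active $x\in\mathcal X$. If $x$ splits $\{u,u'\}$, then $u\neq u'$, $u$ does not split $\{x,u'\}$, and $u'$ does not split $\{x,u\}$.*

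Each test requires at most three augmenting paths in a flow network. Separability is therefore decidable in time $O(|V|^3|E|)$, where $E$ is the set of arrows.

To see why some splitting is harmless, take a chain $u\to x\to u'\to 1$ with an exit to 0 from each state. Here $x$ splits $\{u,u'\}$, but the diagram is separable. Indeed the risk is $hgh'$, and populations matter only through $hh'$. Now redirect the exit of $x$ to 1. Then $u'$ splits $\{x,u\}$, and separability fails. The risk becomes $h(1-g+gh')$, and two populations with the same baseline can respond differently.

**THEOREM 1.** *Consider a multi-state selection diagram.*

*(i) If it is separable, then for every mechanism and any four populations,*

$$\Lambda\,(q_*-q_1)=M\,(q_*-q_3),\tag{1}$$

*where*

$$\Lambda=(q_2-q_3)(p_*-p_3)(p_2-p_1),\qquad M=(q_2-q_1)(p_*-p_1)(p_2-p_3).$$

*If $p_1,p_2,p_3$ are distinct and $q_1,q_2,q_3$ are distinct, then $\Lambda\ne M$ and*

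$$q_*=\frac{\Lambda q_1-Mq_3}{\Lambda-M}.\tag{2}$$

*(ii) If it is not separable, then for an open set of mechanisms and targets of full measure, there is another target with the same baseline risk and a different treated risk. No collection of source trials then identifies $q_*$, even if the mechanism is known.*

*Proof.* See Appendix A.3. $\square$

Equation 1 states that the cross-ratio of the four risks is the same in both arms. The diagram is needed to justify Equation 2, but not to evaluate it. In our example $\Lambda=-0.009375$ and $M=-0.024375$, which gives $q_*=75\%$.

Three trials can be necessary. Add to the example a treated start state that leads to 1, $u$ and 0 with probabilities $g'$, $g''$ and $1-g'-g''$. The diagram is separable, since its only selected state has two successors. The treated risk is $q=g'+g''\phi$, where $\phi=hg/(1-h+hg)$. Its gradient in the treated arm's parameters $(g',g'',g)$ is

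$$\big(1,\ \phi,\ g''\phi(1-\phi)/g\big).$$

These vectors are linearly independent for any three distinct values of $h$. We can therefore change $q_*$ while holding fixed the results of two trials and all baseline risks.

### Which effect measure is stable?

In practice one often has a single trial, and transports it by holding an effect measure constant. We can list all the cases in which this is justified. For distinct active states $a$ and $c$, say that the ordered pair $(a,c)$ has

- *type $\infty$* if there is no path from $a$ to $c$;
- *type 0* if $\nu(\{o\}\cup N(a),\{c,1\})\le1$;
- *type 1* if $\nu(\{o\}\cup N(a),\{c,0\})\le1$.

A pair has at most one type, and may have none.

**THEOREM 2.** *Suppose $\mathcal S$ and $\mathcal X$ each contain an active state. The following are equivalent.*

*(a) On some nonempty open set of mechanisms, sources and targets, $q_*$ is a function of $(p_1,q_1,p_*)$.*

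*(b) There are $r,r'\in\{0,1,\infty\}$ such that, for all active $u\in\mathcal S$ and $x\in\mathcal X$, the pairs $(u,x)$ and $(x,u)$ have types $r$ and $r'$, in some order.*

*(c) One of the six measures of Table 1 is constant across populations for every mechanism.*

*In that case the stable measure is the one listed for $\{r,r'\}$. All six cases occur.*

| Types | Stable measure | Example ($u$ selected, $x$ treated) |
|---|---|---|
| $\infty,\infty$ | risk difference, $q-p$ | $o\to u,x$; $\ u\to0,1$; $\ x\to0,1$ |
| $0,\infty$ | risk ratio, $q/p$ | $o=u\to x,0$; $\ x\to0,1$ |
| $1,\infty$ | survival ratio, $(1-q)/(1-p)$ | $o=u\to x,1$; $\ x\to0,1$ |
| $0,1$ | odds ratio, $\frac{q(1-p)}{p(1-q)}$ | $o=u\to x,0$; $\ x\to u,1$ |
| $1,1$ | difference of odds, $\frac q{1-q}-\frac p{1-p}$ | $o\to u,x,0$; $\ u\to o,1$; $\ x\to o,1$ |
| $0,0$ | difference of odds against, $\frac1q-\frac1p$ | $o\to u,x,1$; $\ u\to o,0$; $\ x\to o,0$ |

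Table 1: The six stable effect measures.

*Proof.* See Appendix A.4. $\square$

Condition (a) places no restriction on the form of the function. Thus no such diagram, of any size, stabilizes the probit difference or the arcsine difference. The last three rows require selected and treated states to be reachable from each other. Within this class, a stable odds ratio therefore requires recurrence.

We can also say exactly when the linear formula of Cinelli and Pearl applies.

**COROLLARY 1.** *The points $(p,q)$ of all populations are collinear, for every mechanism, if and only if the diagram is separable and no active $u\in\mathcal S$ and active $x\in\mathcal X$ are reachable from each other.*

*Proof.* See Appendix A.3. $\square$

### Transporting survival curves

Now let the outcome be the time $T$ at which end 1 is reached, with $T=\infty$ if it never is. We allow an individual to remain in any state forever, and record this by giving *every* state an arrow to 0. We call such a diagram *timed*.

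Each arrow $a\to v$ with $v\ne0$ carries an arbitrary nonnegative measure $F_{av}$ on $(0,\infty)$. It gives the probability of taking that arrow after a wait of a given length. The masses leaving $a$ sum to at most one, and the remainder goes to 0. The clock restarts at each transition, so the process is semi-Markov. The measures at selected states depend on the population, those at treated states depend on the arm, and the others are shared.

In place of risks we use the Laplace transforms

$$p(s)=E\,e^{-sT_0},\qquad q(s)=E\,e^{-sT_1},\qquad s>0 .$$

The products in $\Lambda$ and $M$ now correspond to convolutions. In particular, $\Lambda-M$ is the transform of a signed measure computed from the observed distributions. Let $t_0$ be the infimum of its support.

**THEOREM 3.** *Consider a timed diagram.*

*(i) If it is separable, the transforms satisfy Equation 1 at every $s>0$. If three trials have distinct control distributions and distinct treated distributions, then these and the target's distribution of $T_0$ identify the target's distribution of $T_1$. If the seven distributions are observed only on $[0,\tau)$, with $\tau>t_0$, it is identified on $[0,\tau-t_0)$.*

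*(ii) If it is not separable, there are a mechanism and two populations with the same distribution of $T_0$ and different distributions of $T_1$. They can be chosen with positive transition probabilities and absolutely continuous waiting times.*

*Proof.* See Appendix A.5. $\square$

For instance, in the timed version of our example, the time to the next infection may have a completely different distribution in each region. The differences between populations are then infinite-dimensional, and three trials still suffice.

## 4 Inference from finite samples

Equation 2 is unstable when the trials have similar risks, so it is safer to base inference on Equation 1. For binary outcomes, form simultaneous confidence intervals of level $1-\eta$ for the seven observed risks. Retain a candidate $y\in[0,1]$ unless

$$\Lambda(y-q_1)-M(y-q_3)$$

has the same strict sign at all $2^7$ corners of the resulting box.

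This polynomial is affine in each risk, so its extremes over the box occur at corners. In a separable diagram it vanishes at the true values. The retained set therefore covers $q_*$ with probability at least $1-\eta$, whether or not the trials have distinct risks. A fourth trial can be used in the same way to test Equation 1.

## 5 Conclusions

For multi-state mechanisms, a path computation decides whether trial results can be generalized. When they can, a single formula applies, and it does not require invariant probabilities of causation. The familiar effect measures are special cases of this formula, each tied to a recognizable arrangement of the selected and treated states.

These conclusions depend on the model. Any lasting difference between individuals must be represented in the states. Our necessity statements assume that the rows vary freely and that only the outcome is observed. Parameters shared between states, parametric waiting times, or further measurements in the target may permit transport where our criterion fails. We have also not classified the diagrams that need exactly two trials.

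## A Appendix

### A.1 Derivatives of the risk

Let $\Theta$ be the set of all $\theta=(h,g,b)$ with positive rows, a product of open simplices. The quantities below are rational functions on $\Theta$, and $\equiv$ denotes equality as rational functions. An identity that holds on a nonempty open set holds throughout.

Let $G(v,a)$ be the expected number of visits to state $a$ from $v$, counting time zero, with $G(0,a)=G(1,a)=0$. Let $\varphi(v)$ be the probability of ending at 1 from $v$. Thus $R=\varphi(o)$, and $G(o,a)>0$.

A *direction at $a$* is a vector $\alpha\in\mathbb R^{N(a)}$ whose entries sum to zero. Write $\alpha f=\sum_v\alpha_vf(v)$, and let $\partial_\alpha$ be the derivative obtained by moving the row of $a$ along $\alpha$. Since $G=(I-P)^{-1}$, where $P$ is the transition matrix among states,

$$\partial_\alpha G(v,d)=G(v,a)\,\alpha G(\cdot,d),\qquad \partial_\alpha\varphi(v)=G(v,a)\,\alpha\varphi .\tag{3}$$

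In particular $D_\alpha:=\partial_\alpha R=G(o,a)\,\alpha\varphi$. For finite moves along directions $\alpha_i$ at states $a_i$, the Woodbury identity gives

$$R\Big(\theta+\sum_i y_i\alpha_i\Big)-R(\theta)=\sum_{i,j}G(o,a_i)\,\big[\Delta(I-K\Delta)^{-1}\big]_{ij}\,\alpha_j\varphi,\tag{4}$$

where $\Delta=\operatorname{diag}(y_i)$ and $K_{ij}=\alpha_iG(\cdot,a_j)$.

We use two facts about paths. The first is Menger's theorem: $\nu(A,B)$ is the smallest size of a vertex set that meets every path from $A$ to $B$.

For the second, suppose we are given disjoint paths that stop on first reaching a set $Z$ containing the ends. Send each state on a path along that path. Send every other state outside $Z$ along a shortest route to the paths or to $Z$. We call this a *deterministic point following the paths*. Hitting $Z$ is certain there, so hitting probabilities extend to it continuously from $\Theta$.

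Call $\alpha$ *effective* if $\alpha\varphi\not\equiv0$. A state has an effective direction if and only if it is active. If it is active, a deterministic point gives two of its successors the values $\varphi=0$ and $\varphi=1$. If it is not, one vertex meets all paths from its successors to the ends, and every successor has the same $\varphi$ as that vertex. The risk does not depend on ineffective directions.

For effective $\alpha$ at $a$ and $\gamma$ at $c$, and any state $d$, define

$$\kappa(\alpha,d)=\frac{\alpha G(\cdot,d)}{\alpha\varphi\;G(o,d)},\qquad \sigma(\alpha,\gamma)=\kappa(\alpha,c)+\kappa(\gamma,a),\qquad \delta_\gamma=\frac{\partial_\gamma}{D_\gamma}.$$

**LEMMA 1.** *We have $\delta_\gamma R=1$, $\ \delta_\gamma D_\alpha=\sigma(\alpha,\gamma)D_\alpha$, and*

$$\delta_\gamma\kappa(\alpha,d)=\kappa(\alpha,c)\kappa(\gamma,d)-\kappa(\alpha,d)\big[\kappa(\alpha,c)+\kappa(\gamma,d)\big].\tag{5}$$

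*In particular, $\delta_\gamma\kappa(\alpha,d)=-\kappa(\alpha,d)^2$ if $d=c$ or $\gamma=\alpha$.*

*Proof.* Equation 3 gives

$$\delta_\gamma(\alpha\varphi)=\kappa(\alpha,c)\,\alpha\varphi,\qquad \delta_\gamma G(o,d)=\kappa(\gamma,d)\,G(o,d),$$

$$\delta_\gamma\,\alpha G(\cdot,d)=\kappa(\alpha,c)\,\kappa(\gamma,d)\,\alpha\varphi\,G(o,d).$$

Apply the product and quotient rules. $\square$

### A.2 Reading identities from the diagram

Let $Z$ consist either of one state and the two ends, or of two states and a vertex $\dagger$ formed by merging the ends. Let $\pi(v)\in\mathbb R^Z$ be the distribution of the first vertex of $Z$ reached from $v$. Say that $\pi$ *varies on* $A$ if $\pi(v)\not\equiv\pi(w)$ for some $v,w\in A$.

**LEMMA 2.** *Consider the property that $\pi(v)-\pi(w)$ and $\pi(v')-\pi(w')$ are linearly dependent for all $\theta\in\Theta$, all $v,w\in A$ and all $v',w'\in B$. It holds if $\nu(A\cup B,Z)\le2$. It fails if $\nu(A\cup B,Z)=3$ and $\pi$ varies on both $A$ and $B$.*

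*Proof.* In the first case, two vertices meet all paths from $A\cup B$ to $Z$. By the Markov property, every $\pi(v)$ with $v\in A\cup B$ is a convex combination of their two hitting distributions. All differences are therefore parallel.

In the second case, a deterministic point shows that $\pi(A\cup B)$ spans $\mathbb R^3$ for generic $\theta$. Fix such a $\theta$ at which $\pi$ also takes at least two values on each of $A$ and $B$. There are $v,w\in A$ and $v',w'\in B$ such that $\pi(v),\pi(w)$ and $\pi(v'),\pi(w')$ span two different planes through the origin. Otherwise a single plane would contain $\pi(A\cup B)$. Let $z$ span the intersection of these planes, and choose a positive vector $\omega$ with $\omega\cdot z\ne0$.

We now apply a Doob transform. Put $H(d)=\omega\cdot\pi(d)$, and replace each transition probability $\theta_{ad}$, $a\notin Z$, by $\theta_{ad}H(d)/H(a)$. This is another point of $\Theta$, and its hitting distributions are $\operatorname{diag}(\omega)\pi(d)/H(d)$.

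If the property held at this point, the nonzero vector

$$\pi(v)/H(v)-\pi(w)/H(w)$$

would lie in both planes, and so be a multiple of $z$. But its inner product with $\omega$ is zero, a contradiction. $\square$

**LEMMA 3.** *Let $a,a',c$ be active, with $c\notin\{a,a'\}$. Let $\alpha,\alpha',\gamma$ range over the effective directions at these states.*

*(a) The state $c$ does not split $\{a,a'\}$ if and only if $\kappa(\alpha,c)\equiv\kappa(\alpha',c)$ and $\kappa(\gamma,a)\equiv\kappa(\gamma,a')$ for all $\alpha,\alpha',\gamma$.*

*(b) Let $r\in\mathbb R\cup\{\infty\}$, and read $1/(R-\infty)$ as zero. Then $\kappa(\alpha,c)\equiv1/(R-r)$ for all $\alpha$ if and only if $r\in\{0,1,\infty\}$ and $(a,c)$ has type $r$.*

*Proof.* With denominators cleared, each identity is linear in each direction. The effective directions at an active state are dense, so it is equivalent to require the cleared identity for all directions.

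*(a), first identity.* Take $Z=\{c,0,1\}$. Then

$$G(v,c)=\pi_c(v)G(c,c),\qquad \varphi(v)=\pi_1(v)+\pi_c(v)\varphi(c).\tag{6}$$

The identity $\kappa(\alpha,c)\equiv\kappa(\alpha',c)$ becomes

$$\alpha\pi_c\cdot\alpha'\pi_1\equiv\alpha'\pi_c\cdot\alpha\pi_1 .$$

This says that the zero-sum vectors $\alpha\pi$ and $\alpha'\pi$ are dependent. By activity and Equation 6, $\pi$ varies on $N(a)$ and on $N(a')$. By Lemma 2, the identity holds for all directions if and only if $\nu(N(a)\cup N(a'),Z)\le2$.

*(a), second identity.* We must show that it is equivalent to $\nu(\{o\}\cup N(c),\{a,a'\})\le1$. Both statements are trivial if $a=a'$. Otherwise take $Z=\{a,a',\dagger\}$. Then

$$\big(G(v,a),G(v,a')\big)=\big(\pi_a(v),\pi_{a'}(v)\big)\,\Gamma,$$

where $\Gamma$ is the restriction of $G$ to $\{a,a'\}$. This matrix is invertible, being the Green matrix of the chain watched on those two states. So the identity says that $\gamma\pi$ and $\pi(o)-\pi(\dagger)$ are dependent.

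Apply Lemma 2 with $A=N(c)$ and $B=\{o,\dagger\}$. We have $\nu(A\cup B,Z)=3$ exactly when $\nu(\{o\}\cup N(c),\{a,a'\})=2$. It remains to check that $\pi$ varies on both sets in that case.

It varies on $B$ because $o$ reaches $a$. If it did not vary on $A$, then $\nu(A,Z)\le1$, and one vertex would meet all paths from $N(c)$ to $Z$. That vertex cannot be a state, because $c$ is active. It cannot be $\dagger$, because one of the two disjoint paths to $\{a,a'\}$ starts in $N(c)$. This proves (a).

*(b).* Take $Z=\{c,0,1\}$. By Equation 6, $\kappa(\alpha,c)\equiv0$ says that $\alpha\pi$ and $\pi(1)-\pi(0)$ are dependent. Lemma 2, with $A=N(a)$ and $B=\{0,1\}$, shows that this holds for all $\alpha$ exactly when no path leads from $N(a)$ to $c$. This is type $\infty$.

For finite $r$, Equation 6 turns the identity into

$$\alpha\pi_c\cdot\big(\pi_1(o)-r\big)\equiv\alpha\pi_1\cdot\pi_c(o).\tag{7}$$

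If $r\in\{0,1\}$, this says that $\alpha\pi$ and $\pi(o)-\pi(r)$ are dependent. Since $\pi_c(o)>0$, Lemma 2 applies with $B=\{o,r\}$. Three disjoint paths from $N(a)\cup\{o,r\}$ to $Z$ exist exactly when

$$\nu(\{o\}\cup N(a),\{c,1-r\})=2 .$$

So the identity holds for all $\alpha$ exactly when $(a,c)$ has type $r$.

Finally, suppose Equation 7 holds for all $\alpha$ and some finite $r$. We show that $r\in\{0,1\}$. Since $\kappa(\alpha,c)\not\equiv0$, there is a path $Q$ from $N(a)$ to $c$. There are also disjoint paths $P_0,P_1$ from $N(a)$ to the two ends.

If $Q$ meets neither, keep $Q$ and $P_0$. Otherwise, let the last vertex of $Q$ on $P_0\cup P_1$ lie on $P_i$. Follow $P_i$ to that vertex and $Q$ afterwards, and keep this path together with $P_{1-i}$. In both cases we have disjoint paths from $N(a)$ to $c$ and to an end.

Let $\alpha$ be the difference of the unit vectors at their initial vertices. At a deterministic point following the paths, $\alpha\pi_c=1$ and $\alpha\pi_1\in\{0,-1\}$. If $\pi_c(o)=0$ there, Equation 7 gives $r=\pi_1(o)\in\{0,1\}$. If $\pi_c(o)=1$, it gives $r=-\alpha\pi_1\in\{0,1\}$. $\square$

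### A.3 Proofs of Theorem 1 and Corollary 1

**LEMMA 4.** *The diagram is separable if and only if*

$$\sigma(\alpha,\gamma)\equiv\sigma(\alpha',\gamma)\tag{8}$$

*for all effective directions $\alpha,\alpha'$ at selected states and $\gamma$ at treated states.*

*Proof.* Let the directions be at $u,u'$ and $x$.

Suppose the diagram is separable. If $x$ does not split $\{u,u'\}$, Equation 8 follows from Lemma 3(a). Otherwise, that lemma applied to $u$ and to $u'$ gives

$$\kappa(\alpha,x)\equiv\kappa(\alpha,u')\equiv\kappa(\gamma,u'),\qquad \kappa(\gamma,u)\equiv\kappa(\alpha',u)\equiv\kappa(\alpha',x).\tag{9}$$

Adding the two chains gives Equation 8.

Conversely, assume Equation 8. Taking $u=u'$ shows that $\kappa(\alpha,x)$ is the same for every effective $\alpha$ at $u$. Hence $x$ does not split $\{u,u\}$.

Now let $u\ne u'$, and put $k=\kappa(\alpha,x)$ and $k'=\kappa(\alpha',x)$. Equation 8 and its derivative under $\delta_\gamma$ read

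$$k+\kappa(\gamma,u)\equiv k'+\kappa(\gamma,u'),\qquad k^2+\kappa(\gamma,u)^2\equiv k'^2+\kappa(\gamma,u')^2 .$$

If $k\equiv k'$, the first equation and Lemma 3(a) show that $x$ does not split $\{u,u'\}$.

Suppose $k\not\equiv k'$. In the field of rational functions, two pairs with the same sum and the same sum of squares agree up to order. Thus $\kappa(\gamma,u')\equiv k$ and $\kappa(\gamma,u)\equiv k'$ for every effective $\gamma$ at $x$. Apply $\delta_\alpha$ to $\kappa(\gamma,u')\equiv\kappa(\alpha,x)$. By Equation 5,

$$(k'-k)\,\kappa(\alpha,u')-kk'\equiv-k^2,$$

so $\kappa(\alpha,u')\equiv k$. Symmetrically, $\kappa(\alpha',u)\equiv k'$. We have obtained Equation 9 for all effective directions. By Lemma 3(a), $u$ does not split $\{x,u'\}$ and $u'$ does not split $\{x,u\}$. $\square$

*Proof of Theorem 1.* For directions $\alpha,\alpha'$ at selected states, let

$$J_{\alpha\alpha'}=D_\alpha(h,g_0,b)\,D_{\alpha'}(h,g_1,b)-D_{\alpha'}(h,g_0,b)\,D_\alpha(h,g_1,b).$$

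These are the $2\times2$ minors of the derivative of $h\mapsto(p,q)$. They vanish if either direction is ineffective. For effective directions, Lemma 1 shows that Equation 8 holds for all $\gamma$ exactly when $D_\alpha/D_{\alpha'}$ does not depend on $g$. By Lemma 4,

$$\text{the diagram is separable}\iff J_{\alpha\alpha'}\equiv0\ \text{ for all }\alpha,\alpha'.\tag{10}$$

*(ii).* Some $J_{\alpha\alpha'}$ is a nonzero rational function, so it is nonzero on an open set of full measure. At each point of that set, $h\mapsto(p,q)$ is a submersion. We can therefore change $q$ without changing $p$, the mechanism, or any source population.

*(i).* If no selected state is active, all populations have the same risks and Equation 1 is trivial. Otherwise fix an effective $\alpha$ at some $u\in\mathcal S$. For a dense set of mechanisms, there is a population $h^0$ at which $d_j=D_\alpha(h^0,g_j,b)$ is nonzero for $j=0,1$.

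Let $\beta_j$ be the value of $\alpha G(\cdot,u)$ at $(h^0,g_j,b)$. Put $\bar p=p(h)-p(h^0)$ and $\bar q=q(h)-q(h^0)$. On the line $h=h^0+y\alpha$, Equation 4 gives

$$\bar p=\frac{yd_0}{1-y\beta_0},\qquad \bar q=\frac{yd_1}{1-y\beta_1}.$$

Eliminating $y$,

$$\bar q\,\big[d_0+(\beta_0-\beta_1)\bar p\big]=d_1\bar p.\tag{11}$$

By Equation 10 and the constant rank theorem, $q$ is a function of $p$ near $h^0$. The line attains all nearby values of $p$. So Equation 11 holds near $h^0$, and hence for all $h$.

The bracket never vanishes, since that would force $\bar p=0$ and then $d_0=0$. Writing $W_i$ for its value in population $i$, we obtain

$$q_i-q_j=\frac{d_0d_1\,(p_i-p_j)}{W_iW_j}.$$

Substitution gives Equation 1, and continuity extends it to every mechanism.

Finally, suppose the trials have distinct risks in each arm and $\Lambda=M$. Equation 1 then gives $\Lambda(q_3-q_1)=0$, so $\Lambda=M=0$. This forces both $p_*=p_3$ and $p_*=p_1$, a contradiction. Equation 2 follows. $\square$

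*Proof of Corollary 1.* Collinearity implies separability, by Equation 10. If no selected state is active, the claim is trivial. Otherwise Equation 11 shows that, in a separable diagram, collinearity holds for every mechanism exactly when $\beta=\alpha G(\cdot,u)$ does not depend on $g$, for each effective $\alpha$ at each $u\in\mathcal S$.

By Equation 4, $\beta=\partial_\alpha^2R/(2\partial_\alpha R)$, so ineffective directions do not change it. For effective $\gamma$ at $x\in\mathcal X$, Equation 3 gives

$$\partial_\gamma\beta=\kappa(\alpha,x)\,\kappa(\gamma,u)\,D_\alpha D_\gamma .$$

By Lemma 3(b), this vanishes for all effective $\alpha$ at $u$ and $\gamma$ at $x$ exactly when $(u,x)$ or $(x,u)$ has type $\infty$. $\square$

### A.4 Proof of Theorem 2

*(a) implies (b).* Consider the rational map

$$(h_1,h_*,g_0,g_1,b)\mapsto(p_1,q_1,p_*,q_*).$$

Its rank is at most three on the open set in (a), and hence everywhere.

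Choose $(h,g,b)$ at which $R$ has a nonzero derivative in $h$ and a nonzero derivative in $g$. At the point $(h,h,g,g,b)$, the differentials of $p_1,q_1,p_*$ are independent, as is seen by varying $h_*$, $g_1$ and $h_1$ in turn. By the constant rank theorem, $q_*=\Psi(p_1,q_1,p_*)$ near this point, for an analytic $\Psi$.

Let $\alpha$ and $\gamma$ be effective directions at $u\in\mathcal S$ and $x\in\mathcal X$. Differentiate this relation in $g_1$ along $\gamma$, and then in $h_*$ along $\alpha$. Setting $g_1=g_0$ and $h_*=h_1$ gives

$$\partial_\alpha D_\gamma=f(R)\,D_\alpha D_\gamma,\qquad f(y)=(\partial_2\partial_3\Psi)(y,y,y).$$

The function $f$ does not depend on the states or directions chosen. Put $k=\kappa(\alpha,x)$ and $k'=\kappa(\gamma,u)$. By Lemma 1, on an open set,

$$k+k'=f(R),\qquad k^2+k'^2=-f'(R),\tag{12}$$

where the second equation is the derivative of the first under $\delta_\gamma$.

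Thus $k+k'$ and $(k-k')^2$ are functions of $R$. It follows that $dk\wedge dR\equiv0$, whether or not $k\equiv k'$.

If $k\equiv0$, set $r=\infty$. Otherwise set $r=R-1/k$. Its differential is a multiple of $dR$. Since $\delta_\gamma R=1$ while $\delta_\gamma r=1-k^2/k^2=0$, that multiple is zero, and $r$ is constant. In either case $k\equiv1/(R-r)$. Similarly $k'\equiv1/(R-r')$ for a constant $r'$.

We now have

$$f(y)=\frac1{y-r}+\frac1{y-r'}$$

on an interval. So $f$ determines the unordered pair $\{r,r'\}$, which is therefore the same for all states and directions. By the first identity in Equation 12, $k$ does not depend on the choice of $\alpha$ at $u$, nor $k'$ on the choice of $\gamma$ at $x$. Lemma 3(b) now gives (b).

*(b) implies (c).* Let $Q(y)=(y-r)(y-r')$, omitting any factor whose root is $\infty$. Let $\ell$ be an antiderivative of $1/Q$ on $(0,1)$. Both ends are reachable from $o$, so $0<R<1$ on $\Theta$.

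By Lemma 3(b), $\sigma(\alpha,\gamma)\equiv Q'(R)/Q(R)$ for effective directions at selected and treated states. Hence

$$\partial_\alpha\partial_\gamma\,\ell(R)=\frac{D_\alpha D_\gamma}{Q(R)}\left(\sigma(\alpha,\gamma)-\frac{Q'(R)}{Q(R)}\right)=0 .$$

The mixed derivative also vanishes if either direction is ineffective. Since $\Theta$ is a product of convex sets, $\ell(q)-\ell(p)$ does not depend on $h$. In the order of Table 1, and up to affine changes, $\ell(y)$ is

$$y,\qquad \log y,\qquad \log(1-y),\qquad \log\frac y{1-y},\qquad \frac y{1-y},\qquad \frac1y .$$

*(c) implies (a).* Each measure is strictly monotone in $q$. Its value in the trial and the baseline $p_*$ therefore determine $q_*$.

The types of the six examples can be read directly from their arrows. $\square$

### A.5 Proof of Theorem 3

*(i).* Fix $s>0$. For $v\ne0$ set

$$\theta_{av}(s)=\int e^{-st}F_{av}(dt),$$

and assign the rest of each row to 0. That remainder is positive, so absorption is certain. Summing over walks from $o$ to 1 gives $E\,e^{-sT}=R(\theta(s))$. Only the selected rows of $\theta(s)$ depend on the population, and only the treated rows depend on the arm. Theorem 1(i) and continuity give Equation 1.

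The transforms of distinct distributions are distinct analytic functions on $(0,\infty)$, so they agree only on a discrete set. Outside such a set, Equation 2 gives $q_*(s)$. This determines the target's distribution of $T_1$.

For limited follow-up, write Equation 1 as $A*F=B$. Here $F$ is the target's distribution of $T_1$ on $(0,\infty)$, and the signed measures $A$ and $B$ have transforms $\Lambda-M$ and $\Lambda q_1-Mq_3$. Their restrictions to $[0,\tau)$ depend only on the data on $[0,\tau)$. Two models compatible with those data therefore satisfy $A*(F-F')=0$ on $[0,\tau)$.

The convolution theorem of Titchmarsh (1926) states that, for nonzero locally integrable functions on $[0,\infty)$, the infimum of the support of a convolution is the sum of the infima of the supports. It extends to signed measures by passing to their distribution functions. Hence $F=F'$ on $[0,\tau-t_0)$.

*(ii).* Let $e_v$ denote the unit vector at $v$. In a timed diagram the vectors $e_v-e_0$ span the directions at each state. By Equation 10, we can choose $\alpha=e_v-e_0$ at $u\in\mathcal S$, $\alpha'=e_{v'}-e_0$ at $u'\in\mathcal S$, and positive transition probabilities with $J_{\alpha\alpha'}\neq0$. Give every arrow that does not lead to 0 the waiting density $\rho(t)=(1+t)^{-2}$.

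We perturb $F_{uv}$ and $F_{u'v'}$ so that the entire control distribution is preserved. The main task is to keep the perturbed measures nonnegative.

If $n$ waits sum to $t$, one of them is at least $t/n$. Therefore

$$\rho^{*n}(t)\le n\rho(t/n)\le n^3\rho(t).$$

The signed densities $f$ with $\|f\|=8\sup|f|/\rho<\infty$ thus form a Banach algebra $\mathcal B$ under convolution. Adjoin the unit mass at zero as an identity, and call the result $\mathcal B^+$. From now on, products denote convolutions.

In the control arm, each entry of $G$ and $\varphi$ at $\theta(s)$ is the transform of a series $\sum_{n\ge0}c_n\rho^{*n}$. Its coefficients decay geometrically, because the chain is finite and absorbing. These series therefore belong to $\mathcal B^+$.

Add signed densities $y$ and $y'$ to $F_{uv}$ and $F_{u'v'}$, adjusting the mass sent to 0. By Equation 4, the control transform changes by a fraction with denominator $\det(I-K\Delta)$. Its numerator is the transform of

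$$Dy+D'y'+Cyy' .\tag{13}$$

Here $D,D'\in\mathcal B^+$ have transforms $D_\alpha,D_{\alpha'}$ in the control arm. The element $C\in\mathcal B^+$ is a polynomial in the series above. Choose

$$y=\varepsilon D'\rho,\qquad y'=-\varepsilon D\rho\,(1+\varepsilon C\rho)^{-1}.$$

For small $\varepsilon$ the inverse exists, and $y,y'$ lie in $\mathcal B$ with norms $O(\varepsilon)$. The perturbed measures are then positive, and the mass they carry out of each state remains below one. They define a valid second population. Expression 13 equals zero, so this population has exactly the same distribution of $T_0$.

The total masses of $y$ and $y'$ are $\varepsilon D_{\alpha'}(h,g_0,b)$ and $-\varepsilon D_\alpha(h,g_0,b)+O(\varepsilon^2)$. The probability $P(T_1<\infty)$ is $R$ evaluated at the total masses in the treated arm. It therefore changes by

$$-\varepsilon J_{\alpha\alpha'}+O(\varepsilon^2),$$

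which is nonzero for small $\varepsilon\ne0$. The two populations have different distributions of $T_1$. $\square$
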